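# Estimating Directed Networks from Heterogeneous Characteristics at the Optimal Rate, for Panels of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Characteristics that predict who links with whom should make an unobserved network easier to estimate. We determine by how much. In a linear social interactions model, we construct a polynomial-time estimator that pays at most order $\ln(e/\eta)/T$ in squared error for a link of prior probability $\eta$, where $T$ is the number of periods. The bound does not involve the number of individuals, and it needs no condition on the length of the panel, the degrees, or the weakest link. The network is well-conditioned, but may be directed and contain arbitrary cycles. Shocks need four moments and, for directed networks, must be non-Gaussian. Without that last condition the network is not identified. A matching lower bound gives the minimax rate under heterogeneous link formation.

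**Keywords:** Networks, oracle inequalities, non-Gaussian identification
**JEL Codes:** C13, C31, D85

## 1 Introduction

Lenders, suppliers and protesters respond to one another along links that are seldom recorded. A researcher may instead have a short panel of outcomes and characteristics, such as location, that make some links more plausible than others.

Marray (2025) combines these sources in the model $y_t=Gy_t+\epsilon_t$, penalising each entry $G_{ij}$ according to a link rate $\eta_{ij}$. The main theorem there bounds $\|\hat G-G\|_F$ by a multiple of $\sqrt{a\ln N/T}$, for $N$ individuals, $T$ periods and maximum degree $a$. It assumes a minimum link strength and, as printed, $T\gtrsim a^2N$. The last step of the Frobenius bound counts $a$ non-zero entries, so the result should be read either row by row or with $a$ replaced by the total number of links. On either reading, each link costs $\ln N$, however well the characteristics predict it.

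We prove that a different estimator satisfies, for **every** $N$, $T$ and $\eta$,

$$
E\|\hat G-G\|_F^2\le C\sum_{i\ne j}\left[\min\Big\{G_{ij}^2,\frac{\ln(e/\eta_{ij})}{T}\Big\}+\frac{\eta_{ij}}{T}\right]. \tag{1}
$$

This is the bound that soft-thresholding would give if we observed $G$ directly in Gaussian noise of variance $1/T$ (Donoho and Johnstone, 1994). Our estimator attains Marray's rate on both readings, without the conditions on sample size and link strength. With informative characteristics it does better: a fixed number of periods gives a small average error per individual, however large the population.

The difficulty is that covariances do not reveal the direction of links, while criteria based on higher moments are not convex. We use the non-negativity of $G$ to build, for each individual, an operator with exactly one positive eigenvalue. Its eigenvector is that individual's row of $I-G$. In a short panel this construction fails for some individuals, but we show that their expected number is itself bounded by the right side of (1).

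Our paper adds to work on recovering networks from panels (Battaglini et al., 2021; De Paula et al., 2024) and on unequal shrinkage in graphical models (Gan et al., 2019; Jewson et al., 2022). For symmetric networks with $s$ links, Rayas et al. (2022) obtain squared error of order $(s+N)\ln N/T$, under an incoherence condition and $T\gtrsim a^2\ln N$.

It also relates to identification through non-Gaussianity, developed by Comon (1994), by Shimizu et al. (2006) for acyclic systems, and by Lacerda et al. (2008) for cyclic ones. Wang and Drton (2020) and Oh et al. (2025) recover sparse acyclic graphs in high dimension, the latter from order $a\ln(N/a)$ observations. Dai et al. (2024) identify cyclic models locally, and Drton et al. (2025) treat disjoint cycles. Madaleno et al. (2026) and Oh et al. (2026) give finite-sample results for the graph obtained by collapsing feedback loops. We know of no earlier bound of the form (1) for directed networks, even acyclic ones. We credit the tools we borrow where they are used.

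**Outline.** Section 2 states the model. Section 3 gives the estimator and the main theorem. Section 4 derives the minimax rate for networks formed from characteristics, and Section 5 concludes. The appendix contains the proofs.

## 2 Setup

We observe $N\ge2$ individuals for $T$ periods, with

$$
y_{it}=\sum_jG_{ij}y_{jt}+\alpha_i+\epsilon_{it}.
$$

As in Marray's theorem, outcomes are net of covariates. The fixed effects $\alpha_i$ are unknown. Characteristics enter through numbers $\eta_{ij}\in[0,1]$, $i\neq j$, which the researcher fixes in advance. They need not be the true link probabilities. We set $\ln(e/0)=\infty$ and $\infty\cdot0=0$.

Write $B=I-G$ and $L=B^{-1}$, and let $b_i=B^\top e_i$ be row $i$ of $B$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\circ$ is the entrywise product. Fix known numbers $K\ge3$ and $\gamma>0$. A *constant*, such as $C$ or $c$, is a positive number depending only on $K$ and $\gamma$.

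**Assumption 1. Stable network** – $G_{ij}\ge0$, $G_{ii}=0$ and $\rho(G)<1$.

**Assumption 2. Bounded multipliers** – $\|B\|\le K$ and $\|L\|\le K$.

Assumption 1 is Marray's, and gives $L=\sum_{l\ge0}G^l\ge I$ entrywise. Assumption 2 replaces the row-sum norms of the covariance and inverse Hessian in Marray's constants by spectral norms, which they dominate.

**Assumption 3. Shocks** – The $\epsilon_{it}$ are independent, and identically distributed over $t$. They have mean zero, standard deviation $\sigma_i\in[1/K,K]$, and $E\epsilon_{it}^4\le K\sigma_i^4$.

**Assumption 4. Non-normality** – For each $i$, $\sup_x|P(\epsilon_{it}/\sigma_i\le x)-\Phi(x)|\ge\gamma$.

The distributions are unknown and may differ across individuals. They need not have densities, skewness or excess kurtosis. Assumption 4 is the substantive addition to Marray's theorem, and it cannot be dropped.

**Proposition 1.** *Let $N\ge3$ and let the shocks be standard normal. There are two networks satisfying Assumptions 1 and 2, with one link of weight $1/2$ in each row, such that for every $T$ and every estimator,*

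$$P\big(\|\hat G-G\|_F\ge\sqrt{N/8}\big)\ge1/2$$

*under at least one of them.*

So with Gaussian shocks, Marray's theorem needs a restriction such as symmetry of $G$. Proposition 2 below covers the symmetric case.

## 3 Estimation

### 3.1 Estimating equations

The differences $(y_{2t}-y_{2t-1})/\sqrt2$ are independent copies of

$$Y=\Lambda\xi,\qquad \Lambda=L\operatorname{diag}(\sigma_1,\dots,\sigma_N).$$

The $\xi_k$ are independent and symmetric, with variance one and fourth moment at most $K$. The covariance $\Sigma=\Lambda\Lambda^\top$ has eigenvalues in $[K^{-4},K^4]$.

For a vector $w$, write $\bar w=\Lambda^\top w$ for the loadings of $w^\top Y$ on the shocks. Then

$$
\bar b_k=\sigma_ke_k,\qquad w=\sum_k\bar w_kb_k/\sigma_k. \tag{2}
$$

Like Yeredor (2000) and Goyal et al. (2014), we differentiate the log characteristic function. Let $\phi_k(x)=E\cos(x\xi_k)$ and $f_k=-\phi_k'/\phi_k$, and let $f$ apply $f_k$ to coordinate $k$. If $\|\bar v\|\le1$, then $E\cos(v^\top Y)=\prod_k\phi_k(\bar v_k)\ge1/2$, and

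$$
g(v):=\frac{E[Y\sin(v^\top Y)]}{E\cos(v^\top Y)}=\Lambda f(\bar v). \tag{3}
$$

**A local equation.** Fix an individual $i$. For a small frequency $\nu$, define

$$
\psi_\nu(w)=\frac{w^\top g(\nu w)}{w^\top\Sigma w},\qquad \Psi_\nu(w)=\psi_\nu(w)\Sigma w-g(\nu w).
$$

Then $\Psi_\nu(b_i)=0$. This is a version of the fixed-point equation of Hyvärinen (1999). It has many other roots, so we need a starting value near $b_i$.

**A starting value.** Put $p=\Lambda^\top e_i$ and $r=\Lambda^{-1}e_i$, so that $p_k=\sigma_kL_{ik}$ and $r_k=B_{ki}/\sigma_k$. Assumption 1 gives

$$
p_ir_i=L_{ii}\ge1,\qquad p_kr_k=-L_{ik}G_{ki}\le0\quad(k\ne i). \tag{4}
$$

These products are entries of the relative gain array of Bristol (1966). To use their signs, take the second difference

$$
h_\nu(u,w)=\delta^{-2}\big[g(\nu e_i+\delta u+\delta w)-g(\nu e_i+\delta u)-g(\nu e_i+\delta w)+g(\nu e_i)\big],
$$

and let $H_\nu(u,w)=\Sigma^{-1}h_\nu(u,w)$. As $\delta\to0$, the loadings of $H_\nu(u,w)$ tend to $f''(\nu p)\circ\bar u\circ\bar w$. In this limit, for a finite set of frequencies $\mathcal V$, the map

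$$w\mapsto\sum_{\nu\in\mathcal V}H_\nu\big(\Sigma^{-1}e_i,H_\nu(e_i,w)\big)$$

multiplies loading $k$ by

$$
Q_k=p_kr_k\sum_{\nu\in\mathcal V}f_k''(\nu p_k)^2. \tag{5}
$$

By (4), only $Q_i$ can be positive. A shifted power iteration therefore isolates $b_i$.

### 3.2 Theoretical properties

**Theorem 1.** *Under Assumptions 1–4, for every $N$, $T$ and $\eta$, the estimator in Algorithm 2 satisfies*

$$
\|\hat G-G\|_F^2\le C\sum_{i\ne j}\min\Big\{G_{ij}^2,\frac{\ln(e/\eta_{ij})}{T}\Big\}+W, \tag{6}
$$

*where $W\ge0$ and $EW\le C\sum_{i\ne j}\eta_{ij}/T$. In particular, (1) holds. The estimator uses only the data, $\eta$, $K$ and $\gamma$, and takes a number of operations polynomial in $N$ and $T$.*

Constant rates already give the following.

**Corollary 1.** *Make Assumptions 1–4. Suppose $G$ has $s\ge1$ links, with at most $a$ in any row.*

*(i) Let $\tau\ge1$ and $\eta_{ij}=N^{-\tau-2}$. With probability at least $1-CN^{-\tau}$,*

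$$
\|\hat G-G\|_F\le C\sqrt{\frac{\tau s\ln N}{T}},\qquad \max_i\|\hat G_{i\cdot}-G_{i\cdot}\|\le C\sqrt{\frac{\tau a\ln N}{T}}.
$$

*(ii) With $\eta_{ij}=s/N^2$, we have $E\|\hat G-G\|_F^2\le Cs\ln(eN^2/s)/T$.*

*(iii) With $\eta_{ij}=1/N$, we have $N^{-1}E\|\hat G-G\|_F^2\le C\sqrt{\ln N/T}$, however dense $G$ is.*

Part (i) gives both readings of Marray's bound. It also removes the requirement that $N$ grow only polynomially in $T$ when shocks have polynomial tails.

For symmetric networks, the same thresholding scheme applies directly to the Gaussian likelihood.

**Proposition 2.** *Make Assumptions 1–3, with $G$ symmetric and $\sigma_i=\sigma$ for all $i$. If $\sigma$ is known, some estimator satisfies (6) with the same bound on $EW$. If $\sigma$ is unknown, this holds with $CN/T$ added to that bound.*

### 3.3 Implementation

Call a quantity $\chi$ *estimable* if there is a constant $C_0$ such that, from any number $n\ge1$ of fresh copies of $Y$, we can compute $\hat\chi$ with

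$$
P(|\hat\chi-\chi|>x)\le C_0e^{-nx^2/C_0}\quad\text{for all }x\ge0. \tag{7}
$$

A vector is estimable if its coordinates are, with a common $C_0$. Lemma 2 supplies these estimates for the moments we use.

Let $\mathcal S_\lambda$ soft-threshold coordinate $j$ at level $\lambda_j$. Our basic routine combines iterative soft-thresholding (Daubechies et al., 2004) with robust gradient estimates (Prasad et al., 2020).

**Algorithm 1: Thresholded iteration**

The inputs are a closed convex set $\mathcal C$, a point $x\in\mathcal C$, an estimable map $F$, a constant $q<1$, weights $\pi_j\in[0,1]$, and $n$ observations. For $l=\lfloor n/2\rfloor-1,\dots,1,0$:

1. Estimate $F(x)$ from $n_l=\lceil(1-q)q^ln/2\rceil$ fresh observations.
2. Set $\lambda_j=\sqrt{C_0\ln(e/\pi_j)/n_l}$.
3. Replace $x$ by the projection of $\mathcal S_\lambda(\hat F(x))$ onto $\mathcal C$.

The batch sizes sum to at most $n$.

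One use is regression. For an estimable vector $h$ of bounded norm and penalties $\mu_j\in[0,\infty]$, let

$$
x^*=\arg\min_x\ \tfrac12x^\top\Sigma x-h^\top x+\sum_j\mu_j|x_j|.
$$

The first-order conditions give $x^{*\top}\Sigma x^*+\sum_j\mu_j|x_j^*|=h^\top x^*$, and

$$
|(\Sigma x^*-h)_j|\le\mu_j,\qquad\|x^*\|\le K^4\|h\|,\qquad\sum_j\mu_j|x_j^*|\le K^4\|h\|^2. \tag{8}
$$

Also, $x^*$ is the fixed point of $F(x)=\mathcal S_{\mu/K^4}(x-K^{-4}(\Sigma x-h))$, a contraction with factor $q=1-K^{-8}$. Let $\operatorname{Reg}(h,\mu,\pi)$ denote Algorithm 1 for this map, started at zero on a ball of constant radius that contains $x^*$.

The full procedure uses a grid $\mathcal V$ and constants $\Delta_0,\beta_1,\beta_2,q_0,m,S,\delta,\iota,T_0,c_1$, all fixed in the appendix. Write $d_i=\sum_{j\ne i}\eta_{ij}$.

**Algorithm 2: Estimating row $i$**

If $T<T_0$ or $d_i<e^{-c_1T/2}$, return zero. Otherwise, split the differenced data into $2m|\mathcal V|+4$ equal blocks, one for each estimation task below.

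1. *Screen.* Call a pair $(k,j)$ plausible if $d_k\le T$ and $\eta_{kj}\ge e^{-\iota T}$. Let $\mathcal N_i$ contain $i$ and everyone reached from $i$ by a chain of at most $M=\lceil2K^2/\delta\rceil$ plausible pairs. Set
$$\hat J_i=\{k\in\mathcal N_i:\hat\Sigma_{ik}\ge2\delta/(3K^2)\}.$$
2. *Pool rates.* Set $\pi_j=\max_{k\in\hat J_i}\eta_{kj}$, reading $\eta_{kk}$ as $e^{-\iota T}$.
3. *Approximate the inverse.* Set $\hat\theta=\operatorname{Reg}(e_i,\mu,\pi)$, with $\mu_j=\iota^{-1/4}\sqrt{\ln(e/\pi_j)/T}$.
4. *Find a starting value.* Write $\hat H_\nu(u,w)=\operatorname{Reg}(h_\nu(u,w),0,\pi)$. From $w=e_i$, repeat $m$ times
$$w\leftarrow w+\beta_1\sum_{\nu\in\mathcal V}\hat H_\nu\big(\hat\theta,\hat H_\nu(e_i,w)\big).$$
Set $\tilde w=w/w_i$.
5. *Choose a frequency.* Choose $\nu\in\mathcal V$ to maximise $|\hat\psi_\nu(\tilde w)-\nu|$. Let $\varsigma$ be the sign of $\hat\psi_\nu(\tilde w)-\nu$.
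6. *Refine.* Hold $w_i=1$. Run Algorithm 1 on $w_{-i}$ with the map $(w-\beta_2\varsigma\Psi_\nu(w))_{-i}$, factor $q_0$ and weights $\eta_{ij}$. Start at $\tilde w_{-i}$, and take $\mathcal C$ to be the ball of radius $\Delta_0$ around it. Return the projection of $-w_{-i}$ onto $\{x\ge0:\|x\|\le K\}$.

If a step is undefined, or an argument of $\hat H_\nu$ has norm above $S$, return zero. Different rows use the same blocks.

Step 3 does not estimate $\Sigma^{-1}e_i$, which may be too dense to estimate. As in Javanmard and Montanari (2014), an approximate solution of $\Sigma\theta=e_i$ suffices.

## 4 Application: networks formed from characteristics

In Marray's formation model, connections $A_{ij}\sim\text{Bernoulli}(\eta_{ij})$ are drawn first, and $G_{ij}$ can be non-zero only if $A_{ij}=1$. Averaging (1) over the network gives

$$
E\|\hat G-G\|_F^2\le\frac CT\sum_{i\ne j}\eta_{ij}\ln\frac e{\eta_{ij}}.
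$$

For independent connections with $\eta_{ij}\le1/2$, the sum is of the order of the entropy of $A$. If the true rates are instead $\eta^0_{ij}$, the summand becomes $\eta^0_{ij}\ln(e/\eta_{ij})+\eta_{ij}$, which quantifies the cost of misspecification.

To state optimality, take intensity caps $\omega_{ij}\in[0,1]$ such that every row and column of $(\eta_{ij}\omega_{ij})$ sums to at most one. Let $\mathcal P(\eta,\omega)$ contain all data-generating processes in which:

- the $A_{ij}$ are independent $\text{Bernoulli}(\eta_{ij})$ variables;
- $0\le G_{ij}\le\omega_{ij}A_{ij}$;
- the shocks are independent of $(A,G)$, and Assumptions 1–4 hold.

**Theorem 2.** *There is an absolute $\gamma_0>0$ such that, if $\gamma\le\gamma_0$, then for all $N$, $T$, $\eta$ and $\omega$ as above,*

$$
\inf_{\hat G}\sup_{\mathcal P(\eta,\omega)}E\|\hat G-G\|_F^2\ \asymp\ \sum_{i\ne j}\eta_{ij}\min\Big\{\omega_{ij}^2,\frac{\ln(e/\eta_{ij})}T\Big\}.
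$$

*The implied constants depend only on $K$ and $\gamma$.*

For example, divide the population into villages of size $n_0\ge2$. Let $\eta_{ij}=1/n_0$ within villages and zero between them, and let $\omega_{ij}=1$. The minimax squared error per individual is of order $\min\{1,\ln n_0/T\}$, whatever the number of villages. Without informative characteristics we have $n_0=N$, and consistency requires $T/\ln N\to\infty$.

A researcher who knows only locations can avoid specifying rates. Set $\eta_{ij}=k^{-2}$ when $j$ is the $k$-th nearest neighbour of $i$. Then (1) charges $C\ln(ek)/T$ for such a link, plus $C/T$ per individual.

## 5 Conclusion

The cost of estimating a link depends on how surprising it is given the characteristics, rather than on the size of the population. This holds for directed networks with feedback and for panels of any length, and the resulting rate is minimax optimal.

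Our guarantee concerns Algorithm 2, not the spike-and-slab posterior mode. Its constants are large, and one comes from a compactness argument, so we make no claim about practical performance. Like Marray's theorem, it takes $\eta$ as an input. Attaining the same bound while choosing $\eta$ from the data remains open.

## References

Battaglini, M., Crawford, F., Patacchini, E., and Peng, S. (2021). A graphical lasso approach to estimating network connections: the case of US lawmakers. Mimeo.

Bristol, E. (1966). On a new measure of interaction for multivariable process control. *IEEE Transactions on Automatic Control*, 11.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing*, 36.

Dai, H., Ng, I., Zheng, Y., Gao, Z., and Zhang, K. (2024). Local causal discovery with linear non-Gaussian cyclic models. *AISTATS*.

Daubechies, I., Defrise, M., and De Mol, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Communications on Pure and Applied Mathematics*, 57.

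De Paula, A., Rasul, I., and Souza, P. (2024). Identifying network ties from panel data: theory and an application to tax competition. *Review of Economic Studies*.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81.

Drton, M., Garrote-López, M., Nikov, N., Robeva, E., and Wang, Y. S. (2025). Causal discovery for linear non-Gaussian models with disjoint cycles. arXiv:2507.10767.

Gan, L., Narisetty, N., and Liang, F. (2019). Bayesian regularization for graphical models with unequal shrinkage. *Journal of the American Statistical Association*, 114.

Goyal, N., Vempala, S., and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC*.

Hyvärinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. *IEEE Transactions on Neural Networks*, 10.

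Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15.

Jewson, J. et al. (2022). Graphical model inference with external network data. arXiv:2210.11107.

Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.

Madaleno, F., Pereira, F. C., and Markham, A. (2026). Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163.

Marray, K. (2025). Estimating unobserved networks from heterogeneous characteristics with an application to the Swing riots. Working paper.

Oh, S., Han, S., and Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*.

Oh, S., Han, S., and Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.

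Prasad, A., Suggala, A., Balakrishnan, S., and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society B*, 82.

Rayas, A., Anguluri, R., and Dasarathy, G. (2022). Learning the structure of large networked systems obeying conservation laws. arXiv:2206.07083.

Shimizu, S., Hoyer, P., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7.

Wang, Y. S. and Drton, M. (2020). High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing*, 80.

# Appendix

## A1 Proofs

We begin with four lemmas. On $[-1,1]$ we have $\phi_k\ge1/2$, and the first four derivatives of $\phi_k$ are bounded by $K$. Hence on this interval

$$
|f_k'|,\ |f_k''|,\ |f_k'''|\le C,\qquad f_k(0)=f_k''(0)=0,\qquad f_k'(0)=1. \tag{9}
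$$

The two zeros follow because $f_k$ is odd.

**Lemma 1.** *Let $\nu_0=1/(4K^3)$. There are a constant $\kappa$ and a finite set $\mathcal V\subset(0,\nu_0]$, depending only on $K$ and $\gamma$, such that for every $i$ and $z\in[1/K,K^2]$,*

$$
\max_{\nu\in\mathcal V}|f_i(\nu z)-\nu z|\ge\kappa,\qquad\max_{\nu\in\mathcal V}|f_i''(\nu z)|\ge\kappa.
$$

*Proof.* Put $x_0=\nu_0/K$. We claim that $\max_{[0,x_0]}|f_i(x)-x|\ge2\kappa$ for some constant $\kappa$.

If not, take standardised shock distributions satisfying Assumptions 3 and 4 along which this maximum tends to zero. The fourth-moment bound gives a weakly convergent subsequence whose limit has mean zero and variance one. Since $\phi_i(x)=\exp(-\int_0^xf_i)$, the symmetrised limit has characteristic function $e^{-x^2/2}$ on $[-x_0,x_0]$. It therefore has all the normal moments, and so is normal.

Cramér's theorem states that independent summands of a normal variable are normal. So the limit itself is standard normal. Weak convergence to a continuous distribution function is uniform, which contradicts Assumption 4. This proves the claim.

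Taylor's theorem and (9) now give $\max_{[0,x_0]}|f_i''|\ge2\kappa$. Both $f_i(x)-x$ and $f_i''(x)$ are $C$-Lipschitz, and $[0,x_0]\subset[0,\nu_0z]\subset[0,1]$. A sufficiently fine grid therefore works. ∎

**Lemma 2.** *If $\|w\|\le C$ and $\|v\|\le K^{-2}$, then $\Sigma w$, $w^\top\Sigma w$, $g(v)$ and $w^\top g(v)$ are estimable. So are $\psi_\nu(w)$ and $\Psi_\nu(w)$, for $1\le\|w\|\le2K$ and $\nu\in\mathcal V$.*

*Proof.* We first estimate $\chi=EX$ when $EX^2\le V^2$, using the interval method of Devroye et al. (2016). For $1\le k\le n$, take the median of $k$ block means, each based on $\lfloor n/k\rfloor\ge n/(2k)$ observations. Let $I_k$ be the interval of half-width $V\sqrt{8k/n}$ around it. By Chebyshev's inequality, each block mean misses $\chi$ by more than this half-width with probability at most $1/4$. Hoeffding's inequality gives $P(\chi\notin I_k)\le e^{-k/8}$.

Take the smallest $k\le n+1$ for which $[-V,V]\cap\bigcap_{k\le l\le n}I_l$ is non-empty, and let $\hat\chi$ be the midpoint of that set. For any $1\le k\le n$, if $\chi\in I_l$ for all $l\ge k$, then both $\chi$ and $\hat\chi$ lie in $I_k$. Thus

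$$P\big(|\hat\chi-\chi|>V\sqrt{32k/n}\big)\le9e^{-k/8}.$$

Taking $k=\lfloor nx^2/(32V^2)\rfloor$ gives $P(|\hat\chi-\chi|>x)\le11e^{-nx^2/(256V^2)}$. The cases $k=0$ and $x\ge2V$ are trivial.

Independence gives $E(w^\top Y)^4\le K\|\bar w\|^4$. So each numerator and denominator in the lemma is the mean of a variable with bounded second moment. The denominators are at least $1/2$ or $K^{-4}$, and we clip their estimates to these ranges. Each coordinate is then a Lipschitz function of boundedly many estimable means, and a union bound gives (7). ∎

For weights $\pi$, define

$$
R(x,\pi)=\sum_j\min\Big\{x_j^2,\frac{\ln(e/\pi_j)}T\Big\},\qquad|\pi|=\sum_j\pi_j.
$$

The function $\sqrt{R(\cdot,\pi)}$ is subadditive, and $R(zx,\pi)\le\max\{1,z^2\}R(x,\pi)$ for scalars $z$.

**Lemma 3.** *Suppose $x^*\in\mathcal C$ and $\|F(x)-x^*\|\le q\|x-x^*\|$ on $\mathcal C$. Run Algorithm 1 from $x_0$ with $n\ge cT$ observations. For any vector $x^\circ$, the output satisfies*

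$$
\|\hat x-x^*\|\le\frac{\|x^*-x^\circ\|}{1-q}+C\sqrt{R(x^\circ,\pi)}+Ce^{-cT}\|x_0-x^*\|+Z,
$$

*where $EZ^2\le C|\pi|/T$.*

*Proof.* For scalars,

$$|\mathcal S_\lambda(x+\zeta)-x|\le\min\{|x|,2\lambda\}+(|\zeta|-\lambda)_+.$$

Indeed, if $|\zeta|\le\lambda$, the thresholded value lies between $0$ and $x$, and within $2\lambda$ of $x$. The general case follows because $\mathcal S_\lambda$ is 1-Lipschitz.

In round $l$, let $\zeta=\hat F(x)-F(x)$ and $Z_l=\|(|\zeta|-\lambda)_+\|$. Projection and thresholding are non-expansive, and $n_l\ge cq^lT$. So

$$
\begin{aligned}
\|x_{\rm new}-x^*\|&\le\|F(x)-x^*\|+\|\mathcal S_\lambda(x^*+\zeta)-x^*\|\\
&\le q\|x-x^*\|+\|x^*-x^\circ\|+Cq^{-l/2}\sqrt{R(x^\circ,\pi)}+Z_l.
\end{aligned}
$$

The batch is fresh, so (7) applies conditionally on the past and gives

$$
EZ_l^2\le\sum_j\int_0^\infty2zC_0e^{-n_l(\lambda_j^2+z^2)/C_0}\,dz\le\frac{C_0^2|\pi|}{n_l}\le\frac{Cq^{-l}|\pi|}T.
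$$

Unroll the recursion, in which round $l$ receives weight $q^l$. Set $Z=\sum_lq^lZ_l$ and apply Minkowski's inequality. ∎

The coefficient $1/(1-q)$ does not depend on $C_0$. We use this in Step 3 below.

**Lemma 4.** *Put $\vartheta_\nu=f_i(\nu\sigma_i)/\sigma_i-\nu$. There are constants $\Delta_0\le1$, $\beta_2$ and $q_0<1$ such that the following hold whenever $w_i=1$, $\|w-b_i\|\le2\Delta_0$ and $\nu\in\mathcal V$.*

*(a) $|\psi_\nu(w)-\nu-\vartheta_\nu|\le\kappa/(8K)$.*

*(b) If $|\vartheta_\nu|\ge\kappa/(2K)$, then*

$$\big\|\big(w-\beta_2\operatorname{sign}(\vartheta_\nu)\Psi_\nu(w)-b_i\big)_{-i}\big\|\le q_0\|w-b_i\|.$$

*Proof.* Let $\Delta=w-b_i$ and $x=(I-e_ie_i^\top)\Lambda^\top\Delta$, so that $\bar w=\bar w_ie_i+x$. For small $\Delta_0$ we have $\bar w_i\ge\sigma_i/2$. By (9) and $\|x\circ x\|\le\|x\|^2$,

$$
f(\nu\bar w)=f_i(\nu\bar w_i)e_i+\nu x+O(\|\Delta\|^2),
$$

with the remainder measured in Euclidean norm. It follows that

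$$
\psi_\nu(w)=\frac{\bar w^\top f(\nu\bar w)}{\|\bar w\|^2}=\frac{f_i(\nu\bar w_i)}{\bar w_i}+O(\|\Delta\|^2)=\nu+\vartheta_\nu+O(\|\Delta\|).
$$

This gives (a). Substituting into $\Psi_\nu(w)=\Lambda[\psi_\nu(w)\bar w-f(\nu\bar w)]$ gives

$$
\Psi_\nu(w)=\vartheta_\nu\Omega\Delta+O(\|\Delta\|^2),\qquad\Omega=\Lambda(I-e_ie_i^\top)\Lambda^\top.
$$

Since $\Delta_i=0$ and $B_{ii}=1$, we have $(\Delta^\top b_i)^2\le\|\Delta\|^2(\|b_i\|^2-1)$. Therefore

$$
\Delta^\top\Omega\Delta=\min_z\|\Lambda^\top(\Delta-zb_i)\|^2\ge K^{-4}\|\Delta\|^2/\|b_i\|^2\ge K^{-6}\|\Delta\|^2.
$$

So $\Omega_{-i,-i}$ has eigenvalues in $[K^{-6},K^4]$. As $\kappa/(2K)\le|\vartheta_\nu|\le C$, a small constant $\beta_2$ gives $\|I-\beta_2|\vartheta_\nu|\Omega_{-i,-i}\|\le1-2c$. Shrink $\Delta_0$ until the remainder contributes at most $c\|\Delta\|$, and put $q_0=1-c$. ∎

### A1.1 Proposition 1

Let $P$ be the permutation matrix of a directed $N$-cycle. The networks $P/2$ and $P^\top/2$ have norm $1/2$, so they satisfy Assumptions 1 and 2. Both give Gaussian outcomes with precision matrix $\frac54I-\frac12(P+P^\top)$. Their Frobenius distance is $\sqrt{N/2}$, so any estimate is at least half this distance from one of them. ∎

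### A1.2 Theorem 1

Write $R_i=\sum_{j\ne i}\min\{G_{ij}^2,\ln(e/\eta_{ij})/T\}$. Every row of $G$ and of $\hat G$ has norm at most $K$, so no row has squared error above $4K^2$.

**Choice of constants.** Take $\kappa,\mathcal V,\Delta_0,\beta_2,q_0$ from Lemmas 1 and 4. By (4), (5), (9) and Lemma 1,

$$Q_i\ge\kappa^2,\qquad Q_k\le0\ \ (k\ne i),\qquad|Q_k|\le C\ \ \text{for all }k.$$

Choose $\beta_1$ so that $\beta_1|Q_k|\le1$. Then choose $m$ so that

$$
(1+\beta_1\kappa^2)^m\ge2K^4+4K^5/\Delta_0. \tag{10}
$$

Define the *ideal vectors* to be those with loadings $(1+\beta_1Q)^l\circ p$ or $f''(\nu p)\circ p\circ(1+\beta_1Q)^l\circ p$, for $0\le l\le m$ and $\nu\in\mathcal V$. Powers are entrywise. Choose a constant $S\ge K^4+1$ such that these vectors have norm at most $S-1$.

Next we choose $\delta$ small, then $\iota$ small given $\delta$, and then $T_0\ge1/\iota$ large. The constant $c_1$ is fixed in Step 5. Below, $O(\delta)$ denotes a term whose norm is at most $\delta$ times a constant that does not depend on $\delta$, $\iota$ or $T_0$.

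Steps 1–5 assume $T\ge T_0$ and ignore the rule that returns zero for small $d_i$.

**Step 1: Few rows are irregular.** Define

$$
J_i=\{k:L_{ik}\ge\delta\},\qquad J_i^+=\{k:\Sigma_{ik}\ge\delta/(3K^2)\}.
$$

Non-negativity gives $\Sigma_{ik}\ge\sigma_k^2L_{ik}L_{kk}\ge L_{ik}/K^2$. Hence $i\in J_i\subset J_i^+$. Since $\Sigma$ is symmetric with norm at most $K^4$, each $J_i^+$ has at most $9K^{12}/\delta^2$ elements, and each $k$ belongs to at most that many of these sets.

Call $i$ *regular* if $J_i\subset\mathcal N_i$ and $R_k\le\iota$ for every $k\in J_i$. This property is not random. We claim that

$$
\#\{i\text{ irregular}\}\le C\sum_i(R_i+d_i/T). \tag{11}
$$

At most $\sum_kR_k/\iota$ indices have $R_k>\iota$, and each lies in boundedly many $J_i$. It remains to count the rows with $J_i\not\subset\mathcal N_i$.

Write $G=G_1+G_2$, where $G_1$ keeps the entries on plausible pairs. A row with $d_k>T$ has squared norm at most $K^2d_k/T$. An entry with $\eta_{kj}<e^{-\iota T}$ has $\ln(e/\eta_{kj})/T>\iota$, so $G_{kj}^2$ is at most $K^2/\iota$ times its term in $R_k$. Hence

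$$\|G_2\|_F^2\le C\sum_k(R_k+d_k/T).$$

Let $L_1=(I-G_1)^{-1}$. Entrywise $0\le L_1\le L$, so $\|L_1\|\le K$ and

$$\|L-L_1\|_F=\|LG_2L_1\|_F\le K^2\|G_2\|_F.$$

For $k\notin\mathcal N_i$,

$$
(L_1)_{ik}=\sum_{l>M}(G_1^l)_{ik}\le\frac1M\sum_{l\ge0}(l+1)(G^l)_{ik}=\frac{(L^2)_{ik}}M\le\frac\delta2.
$$

So if $J_i\not\subset\mathcal N_i$, row $i$ of $L-L_1$ has an entry of at least $\delta/2$. There are at most $4\|L-L_1\|_F^2/\delta^2$ such rows. This proves (11).

**Step 2: Screening succeeds.** Fix a regular $i$. Each individual is the first member of at most $Te^{\iota T}$ plausible pairs, so $|\mathcal N_i|\le(1+Te^{\iota T})^M$. By (7), the probability that some $\hat\Sigma_{ik}$ with $k\in\mathcal N_i$ errs by more than $\delta/(3K^2)$ is at most $C|\mathcal N_i|e^{-c\delta^2T}$. For small $\iota$ this is at most $Ce^{-cT}$.

Outside that event, $J_i\subset\hat J_i\subset J_i^+$. Condition on such an outcome. The pooled weights satisfy

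$$
R(b_k,\pi)\le R_k+\iota+1/T\le3\iota\quad(k\in J_i),\qquad|\pi|\le\sum_{k\in J_i^+}d_k+Ce^{-\iota T}. \tag{12}
$$

For $k\notin J_i$ we have $0\le p_k\le K\delta$, so (9) gives

$$
\max_{k\notin J_i}|f_k''(\nu p_k)|=O(\delta). \tag{13}
$$

**Step 3: The regressions are accurate.** Call a run of Reg *successful* if its variable $Z$ in Lemma 3 is at most $\delta$. Conditionally on earlier blocks, Markov's inequality bounds the probability of failure by $C|\pi|/T$. In the applications below, the constants of Lemma 3 may depend on $\delta$, but they do not depend on $\iota$.

First let $\theta$ be the population target of $\hat\theta$. By (8), $\|\theta\|\le K^4$ and

$$
R(\theta,\pi)\le\sum_j|\theta_j|\sqrt{\ln(e/\pi_j)/T}\le K^4\iota^{1/4}.
$$

Apply Lemma 3 with $x^\circ=\theta$. For small $\iota$ and large $T_0$, a successful run gives $\hat\theta=\theta+O(\delta)$. In particular, $\|\hat\theta\|\le S$.

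Put $v=\Sigma\theta-e_i$. Then $|v_j|\le\mu_j$, $\|v\|\le K^8+1$, and $\bar\theta_k-r_k=b_k^\top v/\sigma_k$. Split this inner product according to whether $|B_{kj}|\le\mu_j$, and apply the Cauchy–Schwarz inequality to each part. For $k\in J_i$, (12) gives

$$
|b_k^\top v|\le(\|v\|+\|b_k\|)\Big(\sum_j\min\{B_{kj}^2,\mu_j^2\}\Big)^{1/2}\le C\iota^{-1/4}\sqrt{3\iota}.
$$

This is at most $\delta$ for small $\iota$. For $k\notin J_i$ we use (13) and the boundedness of $\hat\theta$ and $r$. Together these give

$$
\max_k\big|f_k''(\nu p_k)\,(\Lambda^\top\hat\theta-r)_k\big|=O(\delta). \tag{14}
$$

Now take $\|u\|,\|w\|\le S$ and $x^*=H_\nu(u,w)$. For small $\delta$, all four arguments of $g$ in $h_\nu(u,w)$ have norm at most $K^{-2}$, so $h_\nu(u,w)$ is estimable. By (3),

$$
\bar x_k^*=\bar u_k\bar w_k\int_0^1\!\!\int_0^1f_k''(\nu p_k+\delta z_1\bar u_k+\delta z_2\bar w_k)\,dz_1dz_2.
$$

Thus $h_\nu(u,w)=\Lambda\bar x^*$ has bounded norm, and $\bar x^*=f''(\nu p)\circ\bar u\circ\bar w+O(\delta)$.

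Let $x^\circ=\sum_{k\in J_i}\bar x^*_kb_k/\sigma_k$. By (2) and (13), $x^*-x^\circ=O(\delta)$. By (12) and subadditivity, $\sqrt{R(x^\circ,\pi)}\le C|J_i|\sqrt\iota$.

The first term in Lemma 3 is $K^8\|x^*-x^\circ\|=O(\delta)$. The next two are at most $\delta$ for small $\iota$ and large $T_0$. So a successful run satisfies

$$
\Lambda^\top\hat H_\nu(u,w)=f''(\nu p)\circ\bar u\circ\bar w+O(\delta). \tag{15}
$$

**Step 4: The starting value is close to $b_i$.** Suppose all the runs are successful. While their arguments have norm at most $S$, (14) and (15) show that each update satisfies

$$\bar w_{\rm new}=(1+\beta_1Q)\circ\bar w+O(\delta).$$

By induction over the $m$ updates, each iterate and each inner regression is within $O(\delta)$ of its ideal vector. For small $\delta$, the bound $S$ is therefore never exceeded.

For $k\ne i$ we have $0\le1+\beta_1Q_k\le1$, and $\|p\|\le K^2$. So the final iterate has the form $w=zb_i+v$, with

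$$z=(1+\beta_1Q_i)^mL_{ii},\qquad\|v\|\le K^4+O(\delta)\le2K^4.$$

By (10),

$$
\|\tilde w-b_i\|=\frac{\|v-v_ib_i\|}{|z+v_i|}\le\frac{4K^5}{z-2K^4}\le\Delta_0.
$$

**Step 5: Refinement.** By Lemma 1, $\max_\nu|\vartheta_\nu|\ge\kappa/K$. By Lemmas 2 and 4(a), outside an event of probability $Ce^{-cT}$, every $\hat\psi_\nu(\tilde w)-\nu$ is within $\kappa/(4K)$ of $\vartheta_\nu$. The chosen frequency then has $|\vartheta_\nu|\ge\kappa/(2K)$ and $\varsigma=\operatorname{sign}\vartheta_\nu$.

The ball used for refinement contains $(b_i)_{-i}$ and lies within $2\Delta_0$ of it. Lemma 4(b) therefore lets us apply Lemma 3 with $x^\circ=x^*=(b_i)_{-i}$. The final projection cannot increase the error. So the squared error of the row is at most $C(R_i+e^{-cT}+Z^2)$, where $EZ^2\le Cd_i/T$.

On any of the failure events, use the bound $4K^2$. There are boundedly many such events, and their probabilities were bounded above. With (12), we conclude that for each regular $i$,

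$$
\|\hat G_{i\cdot}-G_{i\cdot}\|^2\le CR_i+W_i,\qquad W_i\ge0,\qquad EW_i\le\frac CT\sum_{k\in J_i^+}d_k+Ce^{-c_1T}. \tag{16}
$$

This defines the constant $c_1$.

**Step 6: Summing over rows.** If $d_i\ge e^{-c_1T/2}$, then $e^{-c_1T}\le Cd_i/T$. Since $i\in J_i^+$, the exponential term in (16) can be dropped.

If $d_i<e^{-c_1T/2}$ or $T<T_0$, the algorithm returns zero. In either case $\ln(e/\eta_{ij})/T\ge c$ for every $j$. As $G_{ij}\le K$, we get $\|G_{i\cdot}\|^2\le CR_i$, and we take $W_i=0$. This proves (6) for $T<T_0$.

For $T\ge T_0$, each $k$ lies in boundedly many $J_i^+$, so

$$
\sum_{i\text{ regular}}EW_i\le\frac CT\sum_kd_k. \tag{17}
$$

By (11), the irregular rows contribute at most $C\sum_i(R_i+d_i/T)$. So (6) holds with $W=\sum_{i\text{ regular}}W_i+C\sum_id_i/T$.

Finally, each row needs one graph search and at most $T$ rounds of estimation. Each round computes $O(N)$ robust means, a thresholding and a projection onto a ball. The number of operations is therefore polynomial. ∎

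### A1.3 Corollary 1

For (i), Markov's inequality gives $P(W>1/T)\le CN^{-\tau}$, and (6) gives the Frobenius bound. If $T\le C\tau a\ln N$, the row bound follows because row errors are at most $2K$. Otherwise, for $C$ large, $T\ge T_0$, every pair is plausible and every $R_k\le\iota$. All rows are then regular, and the row bound follows from (16), (17) and Markov's inequality.

Part (ii) is immediate from (1). For (iii), use $\min\{x^2,\lambda^2\}\le\lambda x$ for $x\ge0$, and $\sum_{i,j}G_{ij}\le N\|G\|\le N(K+1)$. ∎

### A1.4 Proposition 2

Let $\mathcal C$ be the set of symmetric matrices with eigenvalues in $[K^{-2},K^2]$. It contains $X^*=B/\sigma$, and $\Sigma=(X^*)^{-2}$. The loss $\frac12\operatorname{tr}(X\Sigma X)-\ln\det X$ has gradient

$$D(X)=\tfrac12(\Sigma X+X\Sigma)-X^{-1},$$

which vanishes at $X^*$. On $\mathcal C$, its Hessian has eigenvalues in $[2K^{-4},2K^4]$. So $F(X)=X-D(X)/(2K^4)$ contracts towards $X^*$ in Frobenius norm, with factor $1-K^{-8}$. Its entries are estimable by Lemma 2. Neither Lemma 2 nor Lemma 3 uses Assumption 4.

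If $\sigma$ is known, fix the diagonal at $1/\sigma$ and start from $I/\sigma$. Apply Lemma 3 to the off-diagonal entries with weights $\eta_{ij}$ and $x^\circ=x^*$, and set $\hat G=I-\sigma\hat X$. The initial error is absorbed because $e^{-cT}G_{ij}^2\le C\min\{G_{ij}^2,1/T\}$.

If $\sigma$ is unknown, include the diagonal entries with weight one and start from $I$. These entries and the initial error add at most $CN/T$. Set $\hat G_{ij}=-\hat X_{ij}/\hat X_{ii}$ for $i\ne j$. Since $\hat X_{ii}\ge K^{-2}$ and the rows of $X^*$ are bounded, $\|\hat G-G\|_F\le C\|\hat X-X^*\|_F$. ∎

### A1.5 Theorem 2

**Upper bound.** Run Algorithm 2 with rate $\eta_{ij}$ where $\omega_{ij}^2\ge\ln(e/\eta_{ij})/T$, and with rate zero elsewhere. Apply (1) conditionally on $G$, and average using $G_{ij}\le\omega_{ij}A_{ij}$.

**Lower bound.** Set $\alpha_i=0$. Let each shock be a standard normal plus an independent random sign. It has variance $2$ and fourth moment $10$. It is not normal, so it satisfies Assumption 4 with some absolute $\gamma_0>0$. Its density is proportional to $e^{-U}$, where $U(x)=x^2/2-\ln\cosh x$ and $0\le U''\le1$.

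Let $X_{ij}$ be $A_{ij}$ times an independent $\text{Bernoulli}(1/2)$ variable. Put

$$
u_{ij}=\tfrac1{16}\min\Big\{\omega_{ij},\sqrt{\ln(e/\eta_{ij})/T}\Big\},\qquad G^\circ_{ij}=u_{ij}X_{ij}.
$$

Set $G_{ij}=G^\circ_{ij}$ if row $i$ and column $j$ of $G^\circ$ both sum to at most $1/2$, and $G_{ij}=0$ otherwise. All row and column sums of $G$ are at most $1/2$, so $\|G\|\le1/2$. This process belongs to $\mathcal P(\eta,\omega)$.

Fix $(i,j)$ with $\eta=\eta_{ij}>0$ and $u=u_{ij}>0$, and reveal all the other entries of $X$ to the estimator. By Markov's inequality, with probability at least $3/4$ the rest of row $i$ and the rest of column $j$ of $G^\circ$ each sum to at most $1/4$. On that event, changing $X_{ij}$ changes only entry $(i,j)$ of $G$. The network is then either some $G^0$ or $G^1=G^0+ue_ie_j^\top$, and the second has probability $\eta/2$.

Let $P_0$ and $P_1$ be the corresponding distributions of the panel, and let $L=(I-G^1)^{-1}$. We have $\det(I-G^0)=(1+uL_{ji})\det(I-G^1)$. Under $P_1$, integration by parts gives $E[U'(\epsilon_{it})y_{jt}]=L_{ji}$. Also $0\le L_{ji}\le2$ and $Ey_{jt}^2\le8$. Therefore

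$$
\begin{aligned}
T^{-1}\mathrm{KL}(P_1\|P_0)&=E[U(\epsilon_{it}+uy_{jt})-U(\epsilon_{it})]-\ln(1+uL_{ji})\\
&\le uL_{ji}-\ln(1+uL_{ji})+4u^2\le6u^2.
\end{aligned}
$$

In particular, $\mathrm{KL}(P_1\|P_0)\le\frac12\ln(e/\eta)$.

Let $\mathcal E=\{\hat G_{ij}\ge u/2\}$. If $P_1(\mathcal E)<1/2$, an error of at least $u/2$ has conditional probability at least $\eta/4$. Otherwise, the data-processing inequality gives

$$\mathrm{KL}(P_1\|P_0)\ge\tfrac12\ln\frac1{P_0(\mathcal E)}-\ln2,$$

so $P_0(\mathcal E)\ge\eta/(4e)$. Such an error then has conditional probability at least $\eta/(8e)$. In both cases,

$$
E(\hat G_{ij}-G_{ij})^2\ge\frac34\cdot\frac{u_{ij}^2}4\cdot\frac{\eta_{ij}}{8e}.
$$

Summing over pairs proves the lower bound. ∎
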